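# An Iterated-Logarithm Law for the Worst Age of Information Among Equal-Rate Sources Powered by Energy Harvesting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a bufferless transmitter that serves $N$ Poisson sources of equal rate with exponential service times. It is powered by Poisson energy arrivals stored in a battery of capacity $B$, and updates that find the battery empty are lost. We minimize the time average of the $K$-th largest Age of Information (AoI) over all causal admission and preemption policies. In units of the mean inter-arrival time of one source, the minimum is
$$\ln(N/K)+\sqrt{2\kappa\,\ln^{(B)}(N/K)}+O(1).$$
Here $\kappa$ is the ratio of the total update rate to the harvesting rate, and $\ln^{(B)}$ is the $B$-fold iterated logarithm. The error is bounded in terms of $\kappa$ and the server load alone, uniformly in $N$, $K$ and $B$. Thus a battery of size $\log^*(N/K)-O(1)$ is necessary and sufficient to stay within a constant of an ideal transmitter. Without preemption across sources, the second term is of order $\sqrt{\ln(N/K)}$ for every $B$. We also show that, for fixed $B\ge2$, fixed loads and $N\to\infty$, protecting the worst source costs exactly one unit of battery. The best average AoI among policies whose largest AoI is optimal to first order equals, up to $o(1)$, the best average AoI with capacity $B-1$.

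## I. Introduction

An aggregator powered by energy harvesting (EH) has to keep a destination informed about many physical processes at once. Freshness is usually measured by the AoI, the time since the newest delivered update was generated [1]. The aggregator cannot forward every update, so its packet management decides which sources become stale.

Abd-Elmagid and Dhillon [2] introduced a queueing model of this system. They derived the mean and the moment generating function of the AoI for three last-come-first-served disciplines: without preemption (LCFS-WP), with source-agnostic preemption (LCFS-PS), and with source-aware preemption (LCFS-SA). From their numerical study they concluded that a design should not rely on the mean alone, that a larger battery helps, and that a low sum of average ages conflicts with fairness.

Formulas for three disciplines cannot tell which of these effects are unavoidable. We therefore optimize over all causal policies. Our criterion is the $K$-th largest of the $N$ current ages. For $K=1$ it is the age of the source that is worst off. As $K$ varies, it runs through all quantiles of the ages across sources. We take the source rates to be equal, so fairness here concerns the spread of the ages at a given time. In [2] it was measured by Jain's index of the mean ages.

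### A. Related Work

Most multi-source results evaluate a prescribed discipline. Average ages were obtained in [3], [4], joint distributions in [5], and the mean of the larger of two ages in [6]. Recent work treats the Erlang loss system [7] and self-preemption based on elapsed service time [8]. The single-source version of the EH model was analyzed in [9], [10]. Several sources sharing an EH sensor were studied in [11], for the average AoI under a particular family of policies.

Optimality over all policies is known in other settings. Battery-dependent thresholds are optimal for one EH source that generates updates at will [12], [13], and optimal preemption is characterized in [14]. Competitive guarantees for the weighted average AoI of many sources appear in [15]. Serving the oldest source first minimizes symmetric age penalties, including the maximum, when arrivals are synchronized across sources, service is exponential and energy is unlimited [16]. We know of no earlier result on the optimal maximum or quantiles of the ages with independent arrivals and a finite battery.

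Our policies combine the oldest-first rule of [16] with trunk reservation, a classical control for loss systems [17]. Tower-type thresholds and $\log^*$ bounds also occur in parallel load balancing [18]. Our proofs do not use results from these papers.

### B. Contributions

All results concern the model of [2] with equal source rates. Write $L_j=\ln^{(j)}(N/K)$ and let $\rho$ be the server load. An ideal transmitter, which delivers every update instantly, achieves $L_1+O(1)$.

*The optimum for every battery size.* Theorem 1 determines the minimum up to an additive constant for all $N$, $K$ and $B$. Each unit of battery capacity applies one more logarithm inside the loss term. The lower bound covers history-dependent, randomized and time-varying policies, and the matching policy is explicit.

*The value of preemption across sources.* Theorem 2 solves the same problem when a packet cannot preempt that of another source. Battery units beyond the second then gain at most a constant. Table I compares the results.

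*The trade-off between the average and the worst source.* For fixed $B>m\ge1$ and $N/K\to\infty$, Theorem 3 shows that a loss of $o(L_m)$ in the $K$-th largest AoI costs exactly $m$ battery units. This holds both for the average AoI and for the AoI distribution of a typical source.

**Table I.** Time-average $K$-th largest AoI, up to $O(1)$. The constant $R_B<1$ is given in (4), and $B$ is fixed in the first row.

| Policies | Value |
|---|---|
| LCFS-WP, LCFS-PS, LCFS-SA | $L_1/R_B$ |
| Best source-aware policy, $B=1$ | $L_1+\sqrt{2(\rho+\kappa)L_1}$ |
| Best source-aware policy, $B\ge2$ | $L_1+\sqrt{2\rho L_1}$ |
| Best causal policy | $L_1+\sqrt{2\kappa L_B}$ |
| Ideal transmitter | $L_1$ |

## II. System Model

### A. Network Model

Each of $N$ sources generates updates as a Poisson process of rate $\lambda/N$. Energy packets arrive as a Poisson process of rate $\eta$, and service times are exponential with rate $\mu$. All of these are independent. Put $\rho=\lambda/\mu$ and $\kappa=\lambda/\eta$.

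We measure time in units of $N/\lambda$. Each source then has rate $1$, and energy arrives at rate $N/\kappa$. We represent service by a Poisson process of *ticks* of rate $N/\rho$. A tick delivers the packet in service, if there is one.

The *level* of the battery lies in $\{0,\dots,B\}$. As in [2], the following rules apply.

- There is one server and no waiting room.
- An update can enter service only if the level is positive.
- A delivery lowers the level by one.
- An energy packet is stored only if the server is idle and the level is below $B$.

In particular, the level is constant while the server is busy. The system starts idle with an empty battery.

**Definition 1.** The AoI $\Delta_i(t)$ of source $i$ is $t$ minus the generation time of its newest delivered update. Before its first delivery, $\Delta_i(t)=t$. For $1\le K\le N$, the $K$-th largest of the $N$ ages is denoted by $\Delta_{(K)}(t)$.

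### B. Policies Considered in this Paper

- *Causal policies.* At each arrival, the transmitter admits or discards the update. An admitted update replaces any packet in service. Service may also be aborted at any time. Decisions may use the whole past and private randomness.
- *Source-aware policies.* These are the causal policies that discard every update that finds a packet of another source in service.
- *The disciplines of [2].* All three admit every update that finds an idle server and a positive level. At a busy server, LCFS-WP never preempts, LCFS-PS always preempts, and LCFS-SA preempts only a packet of the same source.

We may assume that a policy sees all ticks and energy arrivals, because those that have no effect can be simulated privately. A transmitter can also run any policy designed for a smaller battery, by keeping a counter and ignoring surplus energy.

## III. Problem Statement and Solution Approach

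For a given policy, define
$$W=\limsup_{S\to\infty}\frac1S\int_0^S \mathbb E\,\Delta_{(K)}(t)\,dt,\qquad G_S(z)=\frac1{NS}\sum_{i=1}^N\int_0^S\Pr(\Delta_i(t)>z)\,dt .$$
The AoI tail of a typical source is $G(z)=\limsup_S G_S(z)$. The average AoI is $A=\limsup_S\int_0^\infty G_S(z)\,dz$. Let $W_B^*$ and $A_B^*$ be the infima of $W$ and $A$ over causal policies with capacity $B$.

Set $L_0=N/K$ and $L_{j+1}=\ln\max(L_j,1)$. Let $\log^*(N/K)=\min\{j:L_j\le1\}$, and let $H_n$ be the $n$-th harmonic number, with $H_0=0$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\kappa$ and $\rho$, which are held fixed in all limits.

The age of a source is at least the time since its last arrival. Hence every policy satisfies
$$W\ge H_N-H_{K-1},\qquad\text{where}\quad L_1\le H_N-H_{K-1}\le L_1+1. \tag{1}$$

Our approach looks forward in time. Let the *cover time* $J(t)$ be the time from $t$ until fewer than $K$ sources lack a delivered update generated after $t$. Then $\Delta_{(K)}(t+u)\ge u$ exactly when $u<J(t)$. By Fubini's theorem,
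$$\int_0^S\Delta_{(K)}(t)\,dt=\int_0^S\min\{J(t),S-t\}\,dt. \tag{2}$$
The problem is therefore a controlled coupon collector problem, in which one policy must serve all starting times $t$ at once.

We also need a balance relation. Take any sequence of horizons $S\to\infty$ along which the expected fraction of time in each (level, idle/busy) state converges. Let $p_j$ be the limiting fraction of time in which the server is idle at a level at most $j$, with $p_{-1}=0$. Let $r$ be the limiting delivery rate per source. Deliveries from level $j$ alternate with stored energy arrivals at level $j-1$. Consequently, for $0\le j\le B$,
$$\text{per-source rate of deliveries from levels}\le j\;=\;\frac{p_{j-1}}{\kappa},\qquad\text{and so}\quad p_{B-1}=\kappa r. \tag{3}$$
The server is busy for a fraction $\rho r$ of the time. Here and below, we use the fact that the expected number of events up to a bounded stopping time is the expected integral of their intensity.

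The next proposition gives the baseline.

**Proposition 1.** *Fix $B$, and define $R_B$ by*
$$\frac1{R_B}=\rho+\kappa+\frac1{1+\kappa+\dots+\kappa^{B-1}}. \tag{4}$$
*Every policy has $r\le R_B$ and $G(z)\ge1-R_Bz$. Each of the three disciplines of [2] satisfies*
$$W=\frac{H_N-H_{K-1}}{R_B}+O(1/N),\qquad A=\frac1{R_B}+O(1/N),\qquad \lim_{N\to\infty}G(z)=e^{-R_Bz},$$
*where the constants may also depend on $B$.*

*Proof:* See Appendix A. ∎

Since $1/R_B>\rho+\max(1,\kappa)$, these disciplines miss the bound (1) by a constant factor for every battery size.

## IV. The Minimum of the $K$-th Largest AoI

### A. Lower Bounds

Refreshing the sources rarely makes all of them old. Refreshing them often depletes the battery, so that updates of the oldest sources are lost. The following lemma captures both effects.

**Lemma 1.** *Let $L_1\ge10$ and $0\le y\le x\le L_1-2L_2$. Then*
$$W\ge L_1+y-\frac{ry^2}{2}+p\,(x-y)-2xe^xd-3 \tag{5}$$
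*in each of the following cases:*

1. *the policy is causal, $p=p_j$ and $d=p_{j-1}/\kappa$, for some $0\le j\le B-1$;*
2. *the policy is source-aware, $p=\rho r+p_0$ and $d=0$.*

*Proof:* See Appendix B. ∎

The error term in (5) stays bounded until $x$ is roughly $\ln(1/p_{j-1})$. This is why each level contributes one logarithm.

**Lemma 2.** *For a causal policy, let $F=W-L_1+3+4/\kappa$. Suppose that $1\le m\le B$, $L_m\ge10$ and $F\le L_m$. Then, with $x=L_m-2L_{m+1}$,*
$$F\ge y-\frac{ry^2}2+p_{m-1}(x-y)\quad(0\le y\le x),\qquad\text{and}\qquad p_{m-1}\le\frac{2F}{L_m}. \tag{6}$$

*Proof:* The function $v-2\ln v$ is increasing and at least $v/2$ for $v\ge10$. Hence $L_m/2\le x\le L_1-2L_2$, and the second claim follows from the first with $y=0$.

We prove the first claim by induction on $m$, using Lemma 1 with $j=m-1$. For $m=1$ we have $d=0$. For $m\ge2$, the hypotheses also hold for $m-1$, so $d\le2F/(\kappa L_{m-1})$. Since $e^x=L_{m-1}/L_m^2$, we obtain $2xe^xd\le4F/(\kappa L_m)\le4/\kappa$. ∎

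### B. Reservation Policies

Rank the sources by the time of their last delivery. Rank $1$ has waited longest, and initial ties are broken by index. Ranks change only at deliveries.

Given integers $0\le m\le B-1$ and $1\le k_*\le N$, define
$$k_j=\left\lceil\frac{N}{L_jL_{j+1}}\right\rceil\quad(1\le j\le m),\qquad k_j=k_*\quad(j>m).$$
A packet is *urgent* if the current level $j$ is positive and the rank of its source is at most $k_j$. The lowest $m$ battery units are thus reserved for nested groups of old sources. Put $L^*=10+3(1+\kappa+\rho)$.

**Lemma 3.** *Assume that $m=0$ or $L_{m+1}\ge L^*$. Let $t_0$ be a finite stopping time after which the policy has the following properties.*

- *(P1) An urgent update from a source with no delivery since $t_0$ is admitted, unless the source in service has smaller or equal rank. An urgent packet leaves service only by delivery or by preemption from a source of smaller rank.*
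- *(P2) At levels at most $m$, only urgent updates are admitted.*
- *(P3) For every stopping time $t_0+\sigma$ with $\sigma\ge0$ bounded, the expected idle time at level $m$ in $(t_0,t_0+\sigma]$ is at most $\theta\,\mathbb E\sigma+2\kappa$.*

*Let $\tau$ be the time from $t_0$ until fewer than $K$ sources have had no delivery since $t_0$. Put $\delta=0$ if $m=0$, and $\delta=2(\kappa+\rho)/L_{m+1}^2$ otherwise. If $\theta+\delta<1$, then*
$$\mathbb E\tau\le L_1+1+\frac{N/k_*+\theta\,(L_{m+1}+L_{m+2}+1)+5(\kappa+\rho)}{1-\theta-\delta}. \tag{7}$$

*Proof:* See Appendix C. ∎

The choice of $L^*$ ensures that $\delta\le1/(4(1+\kappa))$.

### C. The Optimum over Causal Policies

Let $B'$ be the largest $j\in\{1,\dots,B\}$ with $L_j\ge L^*$, or $B'=1$ if there is none. The *round policy* uses capacity $B'$, with $m=B'-1$ and $k_*=N$. It divides time into rounds of length $T=2\kappa+\sqrt{2\kappa L_{B'}}$. It never aborts, and it admits an update exactly when all three of the following hold:

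- the update is urgent;
- its source has had no delivery in the current round;
- the server is idle or is serving a source of larger rank.

**Theorem 1.** *In the model of Section II, for all $1\le K\le N$ and all $B\ge1$,*
$$W_B^*=L_1+\sqrt{2\kappa L_B}+O(1),$$
*where the constant depends only on $\kappa$ and $\rho$. The round policy attains the right-hand side.*

*Proof:* See Appendix D. ∎

**Corollary 1.** *Along any sequence of triples $(N,K,B)$, the gap between $W_B^*$ and the ideal value $H_N-H_{K-1}$ is bounded if and only if $\log^*(N/K)-B$ is bounded above.*

*Proof:* Both conditions say that $L_B$ is bounded. ∎

**Remark 1.** Theorem 1 also holds if energy can be harvested during service, a variant left open in [2]. The changes to the proof are given at the end of Appendix D.

**Remark 2.** The assumption that updates are lost at an empty battery is essential. Suppose instead that the one packet held by the transmitter may wait for energy, and that the packet of smallest rank is always kept. If $n$ sources remain to be served, one of them generates an update after mean time $1/n$. One of them is then served within a further mean time $(\kappa+\rho)/N$. By (2), $W=L_1+O(1)$ already for $B=1$. For this criterion, the ability to hold one update therefore replaces about $\log^*(N/K)$ battery units.

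### D. The Optimum over Source-Aware Policies

**Theorem 2.** *Let $\gamma=\rho+\kappa$ if $B=1$, and $\gamma=\rho$ if $B\ge2$. In the model of Section II, the infimum of $W$ over source-aware policies is*
$$L_1+\sqrt{2\gamma L_1}+O(1),$$
*uniformly in $N$, $K$ and $B$.*

*Proof:* See Appendix E. ∎

Source-aware preemption was proposed in [2] to protect slow sources from fast ones. With equal rates, Theorems 1 and 2 show that it has an unbounded cost for the sources that are currently oldest, and that no battery removes this cost.

## V. The Trade-off Between the Average AoI and the Worst AoI

Reserved energy is unavailable to the typical source. We now show that this is the whole cost of protecting the oldest sources, and that it cannot be avoided. The next lemma adds $m$ reserve units to an arbitrary policy.

**Lemma 4.** *Fix $B$ and $0\le m\le B-1$. There is a constant $C=C(B,\kappa,\rho)$ such that the following holds whenever $L:=L_{m+1}\ge C$. Take any policy for capacity $B-m$, with tails $\tilde G_S$ and $\tilde G$, and any $Y\ge2$. Then there are two policies for capacity $B$, both with $W\le L_1+CL$. The first satisfies $G(z)\le\tilde G(z)+Cz/L$ for all $z\ge0$. The second satisfies*
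$$A\le\Big(1+\frac C{\ln Y}\Big)\limsup_{S\to\infty}\int_0^Y\tilde G_S(z)\,dz+\frac{CY^2}L. \tag{8}$$

*Proof:* See Appendix F. ∎

**Theorem 3.** *In the model of Section II, fix $B>m\ge1$ and let $N/K\to\infty$.*

1. *Suppose a sequence of policies for capacity $B$ has $W=L_1+o(L_m)$. Then $A\ge A^*_{B-m}-o(1)$. Moreover, some sequence of policies for capacity $B-m$ has tails $\tilde G(z)\le G(z)+o(1)$ for every fixed $z$.*
2. *Some sequence of policies for capacity $B$ has $W=L_1+O(L_{m+1})$ and $A\le A^*_{B-m}+o(1)$. Moreover, given any sequence for capacity $B-m$ with tails $\tilde G$, some sequence for capacity $B$ has $W=L_1+O(L_{m+1})$ and $G(z)\le\tilde G(z)+o(1)$ for every fixed $z$.*

*The constants may depend on $B$.*

*Proof:* See Appendix G. ∎

The case $K=m=1$ reads as follows.

**Corollary 2.** *Fix $B\ge2$ and let $N\to\infty$. Among sequences of policies whose time-average largest AoI is $(1+o(1))\ln N$, the best average AoI is $A^*_{B-1}+o(1)$.*

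**Remark 3.** The lost unit strictly restricts the AoI distribution. By Theorem 3 and Proposition 1, the policies of Corollary 2 have $G(z)\ge1-R_{B-1}z-o(1)$. The disciplines of [2] attain $e^{-R_Bz}$, which is smaller for small $z>0$ because $R_B>R_{B-1}$.

**Remark 4.** For fixed $B$, attaining Theorem 1 uses all $B$ units as a reserve. Indeed, if $W=L_1+o(L_B)$ as $N/K\to\infty$, then (3) and (6) give $r\to0$, so $A\to\infty$.

## VI. Conclusion

For the bufferless EH transmitter of [2] with equal source rates, we determined the minimum time-average $K$-th largest AoI up to an additive constant. One battery unit already gives the ideal value to first order, and each further unit applies another logarithm inside the loss term. Gains beyond the second unit require preemption across sources. The battery can be divided between two goals: $m$ units reduce the loss of the oldest sources to $O(L_{m+1})$, and the other $B-m$ units determine the best average AoI.

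The constants in our error terms are not optimized, and we have not evaluated $A_B^*$. Unequal source rates and non-exponential service times remain open.

## Appendix

### A. Proof of Proposition 1

Let $\iota_j$ be the limiting fraction of time spent idle at level $j$. Deliveries from level $j\ge1$ have per-source rate $\iota_{j-1}/\kappa$. Busy periods at level $j$ start at per-source rate at most $\iota_j$. Hence $\iota_{j-1}\le\kappa\iota_j$, and
$$\kappa r=\sum_{j<B}\iota_j\le(\kappa+\dots+\kappa^B)\,\iota_B,\qquad \iota_B=1-(\rho+\kappa)r .$$
This gives $r\le R_B$, with equality for the three disciplines. For $t>z$, the event $\Delta_i(t)\le z$ requires a delivery of source $i$ in $[t-z,t]$. Thus $G(z)\ge1-R_Bz$.

Under the three disciplines, the pair (level, idle/busy) is a finite irreducible Markov chain. Its rates are proportional to $N$, and it ignores source labels. Each busy period delivers a packet carrying the label of its first arrival (LCFS-WP, LCFS-SA) or its last arrival (LCFS-PS). These labels are uniform, mutually independent and independent of the chain.

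By the Poisson equation for the chain, the delivery count minus $NR_Bt$ differs from a martingale by a quantity bounded independently of $N$. By optional stopping, the $M$-th busy period begun after $t$ ends after mean time $M/(NR_B)+O(1/N)$, uniformly in $M$ and in the state at $t$.

The number of such periods needed to leave fewer than $K$ labels unseen has mean $\sum_{n=K}^NN/n=N(H_N-H_{K-1})$. A period in progress at $t$ covers at most one source, and having one source covered lowers this mean by one. Hence $\mathbb EJ(t)=(H_N-H_{K-1})/R_B+O(1/N)$. The tails of $J(t)$ are exponential uniformly in $t$, so (2) gives the formula for $W$. Averaging over $K$ gives the formula for $A$.

Finally, let $M$ count the busy periods contained in $(t,t+z]$. Then $\Pr(\Delta_i(t+z)>z)=\mathbb E(1-1/N)^M+O(1/N)$ for $t>0$. Since $M/N\to R_Bz$ in probability, uniformly in the state at $t$, the limit of $G(z)$ follows. ∎

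### B. Proof of Lemma 1

In case 1, call a time *closed* if the server is idle at a level at most $j$ just before it. In case 2, call it closed if the server is busy or the battery is empty just before it. All other times are *open*. In both cases, the limiting fraction of closed time is $p$.

Fix $t$. Let $U(u)$ be the set of sources that have no delivery in $(t,t+u]$ and no packet in service at $t+u$. Write $n(u)=|U(u)|$, and let $D(u)$ be the number of deliveries in $(t,t+u]$.

*Step 1: the interval $[0,y]$.* The function $\Phi(n)=H_n-n/N$ is nondecreasing on $\{0,\dots,N\}$. Since $n(0)\ge N-1$, we have $\Phi(n(0))=H_N-1$. The count $n(u)$ can decrease only at an arrival from a source in $U(u)$, and then only by one. For $n\ge1$, the drift of $\Phi(n(u))$ is therefore at least
$$-n\Big(\frac1n-\frac1N\Big)=-\frac{N-n}{N}\ge-\frac{D(u)+1}{N}.$$
The last bound also holds at $n=0$. As $y\le N$, we get
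$$\mathbb EH_{n(y)}\ge H_N-2-\frac1N\int_0^y\mathbb ED(u)\,du. \tag{9}$$

*Step 2: the interval $[y,x]$.* Let $Z(u)$ count the sources in $U(y)$ with no arrival at an open time in $(t+y,t+u]$. It decreases at rate $Z(u)$ at open times and is constant otherwise. If $V$ is the amount of open time in $(t+y,t+x]$, then
$$\mathbb EH_{Z(x)}\ge\mathbb EH_{n(y)}-\mathbb EV. \tag{10}$$

Let $X$ be the number of sources counted by $Z(x)$ that have a delivery in $(t+y,t+x]$. Then $n(x)\ge Z(x)-X-1$. Each such delivery is of a packet admitted at a closed time.

- In case 1, that packet is delivered from a level at most $j$, because the level is constant during service. By (3), the limiting average of $\mathbb EX$ over $t$ is at most $Nxd$.
- In case 2, the first update admitted from such a source after $t+y$ would have found an empty battery or another source in service. This is impossible, so $X=0$.

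Let $Z_0$ count the sources with no arrival at all in $(t,t+x]$. It is binomial with mean $\nu=Ne^{-x}\ge KL_1^2$, and $n(x)\ge Z_0-1$. By the Chernoff bound, the event $\mathcal E=\{Z_0\ge\nu/2\}$ fails with probability at most $e^{-\nu/8}$. On $\mathcal E$ we have $n(x)\ge K$ and
$$H_{Z(x)}-H_{n(x)}\le\frac{X+1}{n(x)+1}\le\frac{2(X+1)}\nu. \tag{11}$$

*Step 3: after time $t+x$.* On $\mathcal E$, let $J_0(t)$ be $x$ plus the time after $t+x$ until fewer than $K$ sources of $U(x)$ have had no further arrival. Off $\mathcal E$, let $J_0(t)=0$. Then $J(t)\ge J_0(t)$, and
$$\mathbb EJ_0(t)=\mathbb E\big[\mathbf 1_{\mathcal E}\,(x+H_{n(x)}-H_{K-1})\big].$$
We always have $x+H_{Z(x)}-H_{K-1}\le2L_1+1$. Also, $2/\nu+(2L_1+1)e^{-\nu/8}\le1$ because $L_1\ge10$. Combining these facts with (1) and (9)–(11) gives
$$\mathbb EJ_0(t)\ge L_1+x-\mathbb EV-\frac1N\int_0^y\mathbb ED(u)\,du-\frac{2\,\mathbb EX}{\nu}-3 .$$

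Average this inequality over $t\in[0,S]$ along the chosen horizons. The averages of $\mathbb ED(u)$ and $\mathbb EV$ tend to $Nru$ and $(1-p)(x-y)$. Thus the lower limit of the average of $\mathbb EJ_0(t)$ is at least the right-hand side of (5).

Finally, $\Pr(J_0(t)>u)\le Ne^{x-u}$. Truncating $J_0(t)$ at $S-t$ therefore changes $\int_0^S\mathbb EJ_0(t)\,dt$ by an amount bounded independently of $S$. The lemma follows from (2). ∎

### C. Proof of Lemma 3

Measure time from $t_0$. The *cohort* consists of the sources with no delivery since $t_0$. If its size is $n$, it occupies ranks $1,\dots,n$.

Put $k_0=K-1$. If $m\ge1$, then $L_j\ge2L_{j+1}$ for $j\le m$, and $N/K\ge L_1L_2$. Hence $m\le N$, $k_0<k_1\le\dots\le k_m\le N$, and $k_j\le2N/(L_jL_{j+1})$ for $1\le j\le m$.

Fix $u_0<\infty$. For $0\le j\le m$, let $\sigma_j$ be the minimum of $u_0$ and the first time at which $n\le k_j$. Put $s_j=\mathbb E\sigma_j$ and $\ell_j=H_N-H_{k_j}$. Then $\ell_0\le L_1+1$, and $\ell_j\le L_{j+1}+L_{j+2}+1$ for all $j\le m$.

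Divide the time before $\sigma_0$ into three types.

(a) *An urgent packet of the cohort is in service.* By (P1), this lasts until the next tick, which reduces $n$. The expected total time of this type is at most $N\cdot\rho/N=\rho$.

(b) *Type (a) does not apply, the level is some $j\le m$, and $n>k_j$.* This includes all time at level $0$. The expected total is at most
$$b:=\sum_{j=0}^m\mathbb E[\text{time at level }j\text{ before }\sigma_j].$$

(c) *All other time.* Here the level $j$ is positive, and any source in service has rank above $\min(n,k_j)$. By (P1), urgent cohort updates are admitted at rate $\min(n,k_j)\ge\min(n,k_*)$. Such an admission starts a period of type (a), so it happens at most once for each $n$. The expected time of type (c) at size $n$ is thus at most $1/n+1/k_*$.

With $g=\rho+N/k_*+b$, it follows that
$$s_j\le\ell_j+g,\qquad0\le j\le m. \tag{12}$$

We next bound $b$. Let $1\le j\le m$. By (P2), busy periods at level $j$ start at rate at most $k_j$. The expected number of deliveries from level $j$ before $\sigma_{j-1}$ is therefore at most $1+k_js_{j-1}$. The number of stored energy arrivals at level $j-1$ exceeds the number of these deliveries by at most one.

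The two kinds of events occur at rates $N/\rho$ and $N/\kappa$ in the corresponding states. So, before $\sigma_{j-1}$, the expected busy time at level $j$ plus the expected idle time at level $j-1$ is at most $(\kappa+\rho)(2+k_js_{j-1})/N$.

Since $\sigma_j\le\sigma_{j-1}$, these terms cover all of $b$ except the idle time at level $m$, which (P3) bounds. Using (12), and $\ell_{j-1}\le2L_j$ for $1\le j\le m$, we obtain
$$b\le\theta(\ell_m+g)+2\kappa+(\kappa+\rho)\Big(2+\sum_{j=1}^m\frac{2(2L_j+g)}{L_jL_{j+1}}\Big).$$
For $m\ge1$, the inequalities $L_j\ge2L_{j+1}$ give
$$\sum_{j=1}^m\frac4{L_{j+1}}\le\frac8{L_{m+1}}\le1,\qquad\sum_{j=1}^m\frac2{L_jL_{j+1}}\le\frac2{L_{m+1}^2}.$$
Because $g$ is finite, we may rearrange to get
$$(1-\theta-\delta)g\le N/k_*+\theta\ell_m+5(\kappa+\rho).$$
Insert this into (12) with $j=0$, and let $u_0\to\infty$. ∎

### D. Proof of Theorem 1

*Lower bound.* If $L_B<10$, the bound follows from (1). If $F>L_B$, with $F$ as in Lemma 2, it follows from $L_B\ge\sqrt{2\kappa L_B}-\kappa/2$. Otherwise, Lemma 2 with $m=B$, together with (3), gives
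$$F\ge y+r\Big[\kappa(x-y)-\frac{y^2}2\Big],\qquad x=L_B-2\ln L_B,\quad0\le y\le x. \tag{13}$$
The choice $y=\sqrt{\kappa^2+2\kappa x}-\kappa$ lies in $[0,x]$ and makes the bracket vanish. Therefore $F\ge\sqrt{2\kappa x}-\kappa$. Since $\sqrt{L_B}-\sqrt x\le2\ln L_B/\sqrt{L_B}\le2$, the lower bound follows.

*Upper bound.* Consider the round policy, and write $L=L_{B'}$. For given $t$, wait for the first tick after $t$, and let $t_0$ be the first round boundary after that tick. Every packet delivered after $t_0$ was generated after $t$. Hence
$$J(t)\le t_0-t+\tau. \tag{14}$$
The long-run average of $\mathbb E(t_0-t)$ over $t$ is $T/2+\rho/N$.

A source with no delivery since $t_0$ has had none in the current round, so (P1) holds. Property (P2) holds by definition.

There are at most $N$ deliveries per round, and so at most $N(\sigma/T+1)$ in $(t_0,t_0+\sigma]$. The number of stored energy arrivals at level $m$ is at most one more. Multiplying by $\kappa/N$ gives (P3) with
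$$\theta=\frac\kappa T\le\min\Big\{\frac12,\sqrt{\frac{\kappa}{2L}}\Big\}.$$

Since $L_{m+2}\le\sqrt L$, the numerator in (7) is at most $\sqrt{\kappa L/2}+O(1)$. Since $\theta+\delta\le3/4$, the reciprocal of the denominator is at most $1+4(\theta+\delta)$. Also, $(\theta+\delta)\sqrt L=O(1)$. Therefore $\mathbb E\tau\le L_1+\sqrt{\kappa L/2}+O(1)$. By (2) and (14),
$$W\le L_1+\sqrt{\kappa L/2}+T/2+O(1)=L_1+\sqrt{2\kappa L}+O(1).$$
If $B'=B$, this is the claim. If $B'<B$, then $L_{B'+1}<L^*$, so $L<e^{L^*}$ and the square root is $O(1)$. ∎

*Harvesting during service (Remark 1).* The round policy can ignore energy harvested during service, so the upper bound is unchanged.

For the lower bound, let $p_j$ be the fraction of all time spent at levels at most $j$, and call all of that time closed. Then (3) still holds. If a packet admitted at a closed time is delivered, the first tick or energy arrival during its service occurs at a level at most $j$. Such events have per-source rate at most $(1+\rho/\kappa)p_{j-1}/\kappa$, and Lemma 1 holds with this value of $d$. In Lemma 2, only the constant $4/\kappa$ in the definition of $F$ changes, by the factor $1+\rho/\kappa$.

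### E. Proof of Theorem 2

*Lower bound.* By (1), we may assume $L_1\ge10$. Apply case 2 of Lemma 1 with $x=L_1-2L_2$. We have $p\ge\gamma r$, where for $B=1$ we use $p_0=\kappa r$. The argument following (13), with $\gamma$ in place of $\kappa$, gives the bound.

*Upper bound.* Use rounds of length $T=2(\kappa+\rho)+\sqrt{2\gamma L_1}$. Let $m=1$ if $B\ge2$ and $L_2\ge L^*$, and let $m=0$ otherwise. Use capacity $m+1$ and $k_*=N$. Admit an update exactly when it is urgent, the server is idle, and its source has had no delivery in the current round. Never abort.

Take $t_0$ as in Appendix D, and $\sigma_j,s_j,\ell_j$ as in Appendix C. Now let $b$ be the expected busy time before $\sigma_0$, plus the expected idle times at levels $j\le m$ before the respective $\sigma_j$. At all other times before $\sigma_0$, a cohort of size $n$ has an update admitted at rate $n$, and that update is delivered. Hence $s_j\le\ell_j+b$.

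The expected busy time is $\rho/N$ times the expected number of deliveries. Counting events as in Appendices C and D gives
$$b\le\begin{cases}(\rho+\kappa)(s_0/T+2),&m=0,\\ \rho(s_0/T+1)+\kappa(s_1/T+2)+\kappa(2+k_1s_0)/N,&m=1.\end{cases}$$
Substitute $s_j\le\ell_j+b$. The coefficient of $b$ on the right is at most $3/4$ and is $O((1+L_1)^{-1/2})$. For $m=1$, both $\ell_1/T$ and $k_1\ell_0/N$ are $O(1)$. If $B\ge2$ and $m=0$, then $L_1$ is bounded.

In every case, therefore, $b\le\sqrt{\gamma L_1/2}+O(1)$. Letting $u_0\to\infty$ and using (2) and (14) gives $W\le L_1+\sqrt{2\gamma L_1}+O(1)$. ∎

### F. Proof of Lemma 4

In this appendix, positive constants $C$ and $c$ may depend on $B,\kappa,\rho$ and may change from line to line.

We begin with a comparison. Suppose that a system with tails $G_S$ makes all the deliveries of a system with tails $\tilde G_S$, except for an expected number at most $\varepsilon NS$ in $[0,S]$. Then
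$$G_S(z)\le\tilde G_S(z)+\varepsilon z, \tag{15}$$
because $\tilde\Delta_i(t)\le z<\Delta_i(t)$ requires a missed delivery of source $i$ in $[t-z,t]$.

*Construction.* Choose $y\ge1$ and $\alpha\in[0,1]$, and let $k_*=\lceil N/L\rceil$. The transmitter simulates the given policy on a virtual battery of capacity $B-m$, driven by the real updates, ticks and energy arrivals. Each update receives an independent coin with success probability $\alpha$. The update is *marked* if its coin succeeds and the real age of its source exceeds $y$.

The transmitter alternates between two modes, starting in the second.

- *Copy mode.* The real level is the virtual level plus $m$, and the transmitter copies the virtual actions. The mode ends upon the arrival of an update that is marked or whose source has rank at most $k_*$. That update is handled in reserve mode.
- *Reserve mode.* An urgent update is admitted if the server is idle or is serving a larger rank. A marked update is admitted if the server is idle at a level above $m$. Nothing else is admitted, and nothing is aborted. The mode ends when both systems are idle with full batteries.

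*The bound on $W$.* We have $k_j\le k_*$ for all $j\ge1$, so urgent packets are handled and served only in reserve mode. Thus (P1) holds. In copy mode, real level $m$ corresponds to an empty virtual battery, so (P2) holds.

For (P3), let $I_j$ be the expected idle time at level $j$ in $(t_0,t_0+\sigma]$. Under any policy, the expected number of deliveries from level $j\ge1$ in this interval is at most $1+NI_j$. Consequently,
$$I_{j-1}\le\kappa(I_j+2/N),\qquad\mathbb E[\text{busy time at level }j]\le\rho(I_j+1/N). \tag{16}$$
Together with $I_m+I_{m+1}\le\mathbb E\sigma$, this gives (P3) with $\theta=\kappa/(1+\kappa)$. Let $t_0$ be the first tick after $t$. Then (14) holds, and (2) and (7) give $W\le L_1+CL$. The underlying bound on $\mathbb EJ(t)$ is uniform in $t$, $y$ and $\alpha$.

*Missed deliveries.* A virtual delivery can be missed only in reserve mode. One tick followed by $B$ energy arrivals, with no other event between them, ends that mode. Each block of $B+1$ events has this form with probability at least $c$. So a visit to reserve mode contains at most $C$ ticks in expectation.

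The expected number of visits begun in $[0,S]$ is at most $1+k_*S+\alpha NS\,G_S(y)$. For $S\ge L$, (15) therefore holds with
$$\varepsilon=C_0\big(1/L+\alpha G_S(y)\big) \tag{17}$$
for a constant $C_0\ge1$. The choice $\alpha=0$ gives the first policy of the lemma.

*The average AoI.* Now choose $\alpha=1/(2C_0y)$. Setting $z=y$ in (15) and using (17) gives
$$G_S(y)\le2\tilde G_S(y)+2C_0y/L. \tag{18}$$

We claim that, given any history up to time $t$, we have $\Delta_i(t+2)\le y+2$ with probability at least $c\alpha$. To see this, apply (16) conditionally on that history to the interval $(t,t+1]$. Summing over all states gives $1\le C(I_B+1/N)$. Since $N\ge L$ is large, $I_B\ge c$.

Let $q$ be the conditional probability that an update of source $i$ with a successful coin finds the server idle at level $B$ during this interval. Stopping at the first such update gives $q\ge\alpha(I_B-q)$, so $q\ge c\alpha$.

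When that update arrives, either the age of source $i$ is already at most $y$, or the update is marked and admitted. In the second case, it is delivered within one time unit if the next event is a tick and occurs within that time. This has probability at least $c$, which proves the claim.

The event $\Delta_i(t+2)>z+2$ implies $\Delta_i(t)>z$. The claim therefore gives $G_S(z+2)\le(1-c\alpha)G_S(z)$ for $z\ge y$. Hence $\int_y^\infty G_S(z)\,dz\le CyG_S(y)$. Combining this with (15), (17) and (18), we obtain
$$\int_0^\infty G_S(z)\,dz\le\int_0^y\tilde G_S(z)\,dz+Cy\,\tilde G_S(y)+\frac{Cy^2}L .$$

Finally, let the policy draw $y$ at time $0$ from the density $1/(y\ln Y)$ on $[1,Y]$. The mean of $y\tilde G_S(y)$ is then $(\ln Y)^{-1}\int_0^Y\tilde G_S(z)\,dz$, and (8) follows. ∎

### G. Proof of Theorem 3

By Proposition 1, $A^*_{B-m}$ is bounded as $N\to\infty$.

*Part 1.* A transmitter of capacity $B-m$ simulates the given policy. It copies the virtual actions while the virtual level $e$ exceeds $m$, and otherwise stays idle.

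Its own level is always at least $\max(e-m,0)$. Indeed, it is idle whenever the virtual system stores energy, so it then either stores that energy too or is full. It spends energy only when the virtual system does so from a level above $m$. The copied actions are therefore feasible.

Only deliveries from virtual levels at most $m$ are missed. We have $F=o(L_m)$, and Lemma 2 applies along every convergent sequence of horizons. By (3) and (6), the upper limit of the per-source rate of missed deliveries is at most $2F/(\kappa L_m)=o(1)$. The comparison (15), with the roles of the two tails exchanged, gives $\tilde G(z)\le G(z)+o(1)$. It also gives, for each fixed $Y$,
$$\limsup_{S\to\infty}\int_0^Y\tilde G_S(z)\,dz\le A+o(1).$$

Apply Lemma 4 to this new policy, with capacity $B-m$ and zero reserve units. We get
$$A^*_{B-m}\le\Big(1+\frac C{\ln Y}\Big)\big(A+o(1)\big)+\frac{CY^2}{L_1}.$$
Letting first $N/K\to\infty$ and then $Y\to\infty$ shows that $A\ge A^*_{B-m}-o(1)$.

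*Part 2.* The statement about tails follows from the first policy of Lemma 4. For the average, start from a policy for capacity $B-m$ whose average AoI is at most $A^*_{B-m}+1/N$. Apply (8) with $Y=L_{m+1}^{1/3}$. ∎
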